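# Periodic majorants and a short proof of the Routtenberg–Tabrikian bounds on outage error probability and MSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given for the Routtenberg–Tabrikian lower bounds on the outage error probability and the mean-square-error (MSE) in Bayesian estimation. Any periodic function lying above the posterior density yields an outage bound, and the least such function yields the tightest Routtenberg–Tabrikian bound. The optimization over their class then takes one application of Hölder's inequality, the comparison with the Ziv–Zakai lower bound (ZZLB) takes one telescoping sum, and tightness for unimodal posteriors follows from one change of sign. No positivity, smoothness or decay of the posterior density is assumed.

**Keywords:** Bayesian estimation, outage error probability, MSE, Ziv–Zakai lower bound, periodic majorant

## I. Introduction

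Since the minimum MSE can rarely be computed, estimators are often assessed against lower bounds. Bounds of the Weiss–Weinstein type come from the Cauchy–Schwarz inequality. Those of the Ziv–Zakai type [3]–[5] use a detection problem to bound the probability that the error exceeds a threshold, and then integrate over the threshold. The second approach has been extended to arbitrary priors [6], general parameter spaces [7] and list estimation [8]. The probability in question, called the outage error probability, is also studied as a criterion in its own right [9].

Routtenberg and Tabrikian [1] obtained a class of outage bounds from the reverse Hölder inequality. Their main result identifies the tightest bound of the class as

$$
\Pr\Big(|\hat\theta-\theta|>\frac h2\Big)\ \ge\ 1-\mathrm E\int_0^h\max_{l\in\mathbb Z}f_{\theta|\mathbf x}(t+lh\,|\,\mathbf x)\,dt, \tag{1}
$$

and shows that it is at least as tight as the ZZLB and is exact for unimodal posteriors.

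Their proof expands an auxiliary function in a Fourier series, solves infinitely many stationarity equations, examines an infinite Hessian and takes a limit in the Hölder exponent. A separate perturbation argument treats densities that vanish. The statements involving the ZZLB and the minimum MSE rely on two results of Bell [5]. The journal version [2] also recovers the Ziv–Zakai outage bound within the class. Another route to (1) is to round the estimate to a finite grid, as in the multiple-hypothesis bounds of [5], [6], [8], and let the number of hypotheses grow. That route needs a detection argument and a limit, and it does not address the optimization over the class.

In this paper the order of the argument is reversed. The bound (1) is proved first, directly, and the other bounds are compared with it. This gives the optimization result of [1, Sec. IV], all three numbered theorems of [1] and their consequences for the MSE, using only basic facts of integration.

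The results, the use of periodic functions and the splitting of integrals into periods are due to [1]. Bounding a success probability by a dominating function is familiar from the dual form of multiple hypothesis testing [10]. The contribution here is the proof through periodic majorants, which I have not seen elsewhere. Detailed comparisons refer to [1], since I know [2] only from its abstract and the accounts in [6], [9].

Section II fixes the notation. Section III proves (1), Section IV optimizes the class, and Section V passes to the MSE. Section VI treats the ZZLB and tightness. Two examples and a conclusion follow in Sections VII and VIII.

## II. Problem statement

A real random parameter $\theta$ is estimated from an arbitrary observation $\mathbf x$. The only assumption is that a jointly measurable posterior density exists. It is written $f(t)=f_{\theta|\mathbf x}(t|\mathbf x)$. Every function of $t$ below may depend measurably on $\mathbf x$, and relations between such functions hold for almost every $(\mathbf x,t)$.

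Fix $h>0$. An estimator $\hat\theta(\mathbf x)$ selects the window $W=[\hat\theta-\frac h2,\hat\theta+\frac h2]$. Its outage error probability and the minimum over all estimators are

$$
P_{\hat\theta}(h)=1-\mathrm E\int_W f,\qquad P_{\min}(h)=1-\mathrm E\Big[\max_a\int_a^{a+h}f\Big]. \tag{2}
$$

The last integral is continuous in $a$ and vanishes at $\pm\infty$, so its smallest maximizer exists and is measurable in $\mathbf x$.

The Ziv–Zakai outage bound and the ZZLB are

$$
I_{ZZ}(h)=\mathrm E\int_{\mathbb R}\min\{f(t),f(t+h)\}\,dt,\qquad C_{ZZ}=\frac12\int_0^\infty I_{ZZ}(h)\,h\,dh. \tag{3}
$$

The usual form of $I_{ZZ}$ is $\int(f_\theta(t)+f_\theta(t+h))P_e(t,t+h)\,dt$. Here $f_\theta$ is the prior density, and $P_e$ is the Bayes error for testing $t$ against $t+h$ with weights proportional to $f_\theta$. The two forms agree because the Bayes error is the integral of the smaller weighted likelihood, and the likelihood of $t$ relative to the law of $\mathbf x$ is $f(t)/f_\theta(t)$.

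"Periodic" will always mean $h$-periodic in $t$. Write

$$
\langle g\rangle=\mathrm E\int_0^h g(t)\,dt .
$$

For every $u\ge0$, Tonelli's theorem gives

$$
\mathrm E\int_{\mathbb R}u=\Big\langle\sum_{l\in\mathbb Z}u(\cdot+lh)\Big\rangle. \tag{4}
$$

## III. Lower bounds on the $h$-outage error probability

### A. Derivation from periodic majorants

A *periodic majorant* is a periodic function $G\ge f$. It has the same integral over every window of length $h$. Hence, for every estimator,

$$
P_{\hat\theta}(h)=1-\mathrm E\int_W f\ \ge\ 1-\mathrm E\int_W G=1-\langle G\rangle. \tag{5}
$$

The function

$$
M(t)=\sup_{l\in\mathbb Z}f(t+lh)
$$

is a periodic majorant. It is the least one, because any other satisfies $G(t)=G(t+lh)\ge f(t+lh)$ for all $l$. With $B_1(h)=1-\langle M\rangle$, it follows that

$$
P_{\min}(h)\ \ge\ B_1(h)\ \ge\ 1-\langle G\rangle\quad\text{for every periodic majorant }G. \tag{6}
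$$

By (4), $N_1(t)=\sum_l f(t+lh)$ satisfies $\langle N_1\rangle=1$. Thus, almost everywhere,

$$
N_1(t)<\infty\qquad\text{and}\qquad f(t+lh)\to0\ \text{ as }|l|\to\infty. \tag{7}
$$

In particular, the supremum defining $M$ is a maximum, and (1) is proved.

### B. The Hölder class

Let $p>1$ and $q=p/(p-1)$. Let $g\ge0$ be positive wherever $f$ is positive. The starting point of [1] is the expression

$$
1-\Big(\mathrm E\int_W g\Big)^{1/p}\Big(\mathrm E\int_{\mathbb R}g^{1-q}f^q\Big)^{1/q}, \tag{8}
$$

where the last integrand is taken to be zero if $f=0$. This is [1, eq. (8)] with $g=f|v_h|$. When its expectations are finite, it is independent of the estimator exactly when $\mathrm E\int_Wg$ is.

**Theorem 1** ([1, Theorem 1]). *The quantity $\mathrm E\int_Wg$ has one and the same finite value for all estimators if and only if $g$ is periodic and $\langle g\rangle<\infty$.*

*Proof:* See Appendix A.

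Call such a $g$ *admissible*. The class of [1, eq. (14)] consists of the numbers

$$
B_p(h;g)=1-\langle g\rangle^{1/p}\Big(\mathrm E\int_{\mathbb R}g^{1-q}f^q\Big)^{1/q},\qquad g\text{ admissible}, \tag{9}
$$

where the value $-\infty$ is allowed. In [1], $g$ is given by a Fourier series, and $\langle g\rangle$ appears as $h\,\mathrm E[a_0]$. Theorem 1 explains the choice of this class but is not used below. That its members are lower bounds is proved next.

## IV. The tightest bounds in the Hölder class

Consider the periodic majorant

$$
N_q(t)=\Big(\sum_{l\in\mathbb Z}f^q(t+lh)\Big)^{1/q},\qquad M\le N_q\le N_1 .
$$

An admissible $g$ is positive wherever $N_q$ is positive, by periodicity. Apply Hölder's inequality to $N_q=g^{1/p}\cdot g^{-1/p}N_q$ on that set, and then use (4):

$$
\langle N_q\rangle\ \le\ \langle g\rangle^{1/p}\,\big\langle g^{1-q}N_q^q\big\rangle^{1/q}
=\langle g\rangle^{1/p}\Big(\mathrm E\int_{\mathbb R}g^{1-q}f^q\Big)^{1/q}. \tag{10}
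$$

The choice $g=N_q$ is admissible and gives equality.

The $\ell^q$ norm of a summable sequence is non-increasing in $q$. It tends to the maximum as $q\to\infty$ and to the sum as $q\to1$. By (7) and dominated convergence, $\langle N_q\rangle$ therefore tends to $\langle M\rangle$ and to $1$, respectively. Together with (6) and (10), this proves the following result.

**Theorem 2** ([1, Sec. IV and Appendices B, C]). *For every $h>0$ and $p>1$,*

$$
B_p(h):=\max_{g\text{ admissible}}B_p(h;g)=1-\mathrm E\int_0^h\Big(\sum_{l\in\mathbb Z}f^{\frac p{p-1}}(t+lh)\Big)^{\frac{p-1}p}dt ,
$$

*and for every admissible $g$,*

$$
P_{\min}(h)\ \ge\ B_1(h)\ \ge\ B_p(h)\ \ge\ B_p(h;g).
$$

*Moreover, $B_p(h)$ is non-increasing in $p$, with limit $B_1(h)$ as $p\to1^+$ and limit $0$ as $p\to\infty$.*

Up to normalization, the maximizer $N_q$ is the function in [1, eq. (28)]. Whenever it has the Fourier representation assumed there, it is also the maximizer within that smaller class.

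## V. Lower bounds on distortion measures and MSE

Let $D$ be non-decreasing and differentiable on $[0,\infty)$, with $D(0)=0$. Writing $D(r)=\int_0^r\dot D$ and using Tonelli's theorem gives

$$
\mathrm E\,D(|\hat\theta-\theta|)=\frac12\int_0^\infty\dot D\Big(\frac h2\Big)P_{\hat\theta}(h)\,dh. \tag{11}
$$

Since $\dot D\ge0$, any bound from Theorem 2 may be inserted on the right. For $D(r)=r^2$ and $p\ge1$, this gives

$$
\mathrm E|\hat\theta-\theta|^2\ \ge\ C_1\ \ge\ C_p,\qquad C_p:=\frac12\int_0^\infty B_p(h)\,h\,dh. \tag{12}
$$

Since $P_{\hat\theta}$ is non-increasing, an outage bound $B$ may also be replaced by its valley-filled version $\sup_{h'\ge h}B(h')$.

## VI. Properties of the tightest bound

### A. Comparison with the ZZLB

**Theorem 3** ([1, Theorem 2]). *For every $h>0$, $B_1(h)\ge I_{ZZ}(h)$. Consequently $C_1\ge C_{ZZ}$. The same holds when valley-filling is applied to both outage bounds.*

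*Proof:* See Appendix B.

### B. Tightness

Call $f$ *unimodal* if, for some $m=m(\mathbf x)$, it is non-decreasing on $(-\infty,m)$ and non-increasing on $(m,\infty)$. Jumps, flat parts and an unbounded peak are allowed.

**Theorem 4** ([1, Theorem 3 and Sec. VI-B]). *If $f$ is unimodal for almost every $\mathbf x$, then*

$$
I_{ZZ}(h)=B_1(h)=P_{\min}(h)\qquad\text{for all }h>0 .
$$

*If $f$ is also symmetric about $m$, then $C_1$ equals the minimum MSE.*

*Proof:* See Appendix C.

## VII. Examples

In both examples the observation is independent of $\theta$, so $f$ is the prior density. The notation $r^+$ means $\max\{r,0\}$.

### A. Example 1

Let $f$ be uniform on $[0,2]\cup[3,4]$. Then $f(s)\le f(t)$ whenever $s\ge2t>0$. For $0<t<h$ and $l\ne0$, the point $t+lh$ is either negative or larger than $2t$. Hence $M=f$ on $(0,h)$, and the window $[0,h]$ attains $B_1(h)$ for every $h$. Direct evaluation gives:

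| | $0<h\le1$ | $1\le h\le2$ | $2\le h\le3$ | $h\ge3$ |
|---|---|---|---|---|
| $3B_1(h)=3P_{\min}(h)$ | $3-h$ | $3-h$ | $1$ | $(4-h)^+$ |
| $3I_{ZZ}(h)$ | $3-2h$ | $1$ | $1$ | $(4-h)^+$ |

Thus $C_1=5/4$ and $C_{ZZ}=13/12$. The inequality of Theorem 3 can be strict, and $B_1$ can be exact at all thresholds without unimodality.

### B. Example 2

Let $f$ be uniform on $[0,1]\cup[5,6]$, so that $I_{ZZ}(h)=\frac12(1-|h-5|)^+$ for $h\ge1$. The valley-filled ZZLB is then at least $\frac14\int_0^5h\,dh=25/8$.

For a non-negative summable sequence, the sum minus the largest term is at most the sum of the minima over all pairs. By (4), this gives $B_1(h)=\langle N_1-M\rangle\le\sum_{k\ge1}I_{ZZ}(kh)$. Using this for $h\ge1$, and $B_1\le1$ for $h<1$,

$$
C_1\le\frac14+\frac54\sum_{k\ge1}\frac1{k^2}<\frac{25}8 .
$$

So valley-filling cannot be applied to the ZZLB alone in Theorem 3. This agrees with [1, Appendix D], where it is applied to both bounds or to neither.

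## VIII. Conclusion

The tightest Routtenberg–Tabrikian bound is one minus the expected mass, over one period, of the least periodic majorant of the posterior. Inequalities (5) and (10) replace the Fourier expansion, the stationarity equations, the Hessian and the perturbation of the support in [1]. The decay condition [1, eq. (26)] is unnecessary because (7) always holds. The comparison with the ZZLB and both tightness statements follow from the single difference $f(t)-f(t+h)$, without quoting the results of [5].

## Appendix A. Proof of Theorem 1

If $g$ is periodic, then $\mathrm E\int_Wg=\langle g\rangle$ for every estimator.

The converse uses two-valued estimators, as does [1]. Put $w(a)=\int_a^{a+h}g$. Compare the constant estimators $h/2$ and $a+h/2$ with the estimator that, given $\mathbf x$, picks whichever of their windows has the larger integral of $g$. By hypothesis,

$$
\mathrm E\max\{w(0),w(a)\}=\mathrm E\,w(0)=\mathrm E\,w(a)<\infty .
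$$

Hence, almost surely, $w(a)=w(0)<\infty$ for all rational $a$. For such $\mathbf x$, the function $g$ is locally integrable, so $w$ is continuous and therefore constant. Differentiation gives $g(a+h)=g(a)$ for almost every $a$. ∎

## Appendix B. The Ziv–Zakai bound comes from a periodic majorant

Let

$$
\Delta(t)=f(t)-f(t+h),\qquad Z(t)=\sum_{l\in\mathbb Z}\Delta^+(t+lh).
$$

By (7), the following series telescopes:

$$
f(t)=\sum_{l\ge0}\Delta(t+lh)\ \le\ Z(t).
$$

So $Z$ is a periodic majorant. Since $\Delta^+(t)=f(t)-\min\{f(t),f(t+h)\}$, identity (4) gives

$$
\langle Z\rangle=\mathrm E\int_{\mathbb R}\Delta^+=1-I_{ZZ}(h). \tag{13}
$$

Now (6) yields $B_1(h)\ge I_{ZZ}(h)$. Valley-filling and integration against $h\,dh$ both preserve this order, which proves Theorem 3. ∎

The inequality $M\le Z$ obtained here is equivalent to the sequence inequality that [1] adapts from Bell [5].

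## Appendix C. Tightness for unimodal posteriors

Let $f$ be unimodal. Then $\Delta\le0$ on $(-\infty,m-h)$ and $\Delta\ge0$ on $(m,\infty)$. On $(m-h,m)$, the function $\Delta$ is non-decreasing, because $f(t)$ is non-decreasing and $f(t+h)$ is non-increasing there. So there is a point $a\in[m-h,m]$ with $\Delta\le0$ almost everywhere to its left and $\Delta\ge0$ almost everywhere to its right. Therefore

$$
\int_a^{a+h}f=\int_a^\infty\Delta=\int_{\mathbb R}\Delta^+ . \tag{14}
$$

By (2) and (13), $P_{\min}(h)\le I_{ZZ}(h)$. Theorem 3 and (6) give $I_{ZZ}(h)\le B_1(h)\le P_{\min}(h)$, so the three are equal.

If $f$ is also symmetric about $m$, then $\Delta(m-h/2)=0$, and one may take $a=m-h/2$ for every $h$. The single estimator $\hat\theta=m$, which is the posterior median, then has $P_{\hat\theta}(h)=B_1(h)$ for all $h$. By (11) its MSE is $C_1$, and by (12) no estimator does better. This proves Theorem 4. ∎

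Step (14) is the classical evaluation of a total variation distance on the set where one density exceeds the other [11]. Its symmetric case is also noted in [9, Remark 2].
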